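\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}(\kappa,\gamma)}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\spn}{span}

\title{Optimal convergence rates of augmented Lagrangian methods\\ for bilevel programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under second-order sufficient conditions, the augmented Lagrangian method for the first-order reformulation of a bilevel program converges linearly once the penalty parameter is large enough. We determine how large it must be, and how much can be gained by changing the multiplier update. We consider unconstrained programs with normalized derivatives, a $1/\kappa$-strongly convex lower level and quadratic growth of modulus $\gamma$ at the upper level. The worst-case penalty threshold of the classical method has order $\kappa^6/\gamma$. We then admit every deterministic or randomized method that accesses the program through exact minimizations of the augmented Lagrangian, with arbitrary multipliers, penalties at most $\rho$ and an optional proximal term in the upper level variable. If $\rho$ is below a constant multiple of $\kappa^3$, no such method converges on the whole class, even locally. If $\rho\ge 24\kappa^3$, the best dimension-free local rate per minimization is $(1+\Theta(\sqrt{\gamma\rho}/\kappa^3))^{-2}$. Up to absolute constants, the classical update is therefore optimal above its threshold, and an accelerated update is optimal between the two thresholds.
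\end{abstract}

{\bf 2020 Mathematics Subject Classification.} 90C26, 90C30, 90C60

\medskip
{\bf Keywords:} Bilevel programs, augmented Lagrangian methods, penalty thresholds, lower complexity bounds, Jacobian uniqueness conditions.

\section{Introduction}
A bilevel program describes a leader who optimizes while anticipating the optimal reaction of a follower. A common way to solve it is to replace the follower by its optimality conditions and to apply a method of nonlinear programming to the result. This paper asks how fast multiplier methods can be when they are used in this way.

We study the problem
\[
(BP)\qquad \min_{x,y}\ F(x,y)\quad {\rm s.t.}\quad y\in\argmin_{z\in\R^m}f(x,z),
\]
where $F,f:\R^n\times\R^m\to\R$ are smooth and $f(x,\cdot)$ is strongly convex with minimizer $y(x)$. It is equivalent to the implicit reformulation and to the first-order reformulation,
\[
(SP)\quad \min_x\ F(x,y(x)),\qquad\qquad
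(FP)\quad \min_{x,y}\ F(x,y)\quad{\rm s.t.}\quad \nabla_yf(x,y)=0 .
\]
The augmented Lagrangian of (FP) is
\[
L_\rho(x,y;\lambda)=F(x,y)+\lambda^T\nabla_yf(x,y)+\frac\rho2\|\nabla_yf(x,y)\|^2 ,
\]
and the classical method of Hestenes \cite{Hestenes} and Powell \cite{Powell} reads
\begin{equation}\label{alm}
(x^{k+1},y^{k+1})\in\argmin_{x,y}L_{\rho_k}(x,y;\lambda^k),\qquad
\lambda^{k+1}=\lambda^k+\rho_k\nabla_yf(x^{k+1},y^{k+1}).
\end{equation}

For general lower level problems, the local solutions of (BP) and (FP) need not correspond \cite{DD}. Liu, Xu and Zhang \cite{LXZ} introduced bi-local solutions and showed that they are the local solutions of (SP) and of (FP) under the Jacobian uniqueness conditions. They derived explicit second-order optimality conditions, which they extended to weaker assumptions in \cite{LXZ2}. Using a theorem of Fern\'andez and Solodov \cite{FS}, they also obtained a local convergence result \cite[Theorem 4.7]{LXZ}: under second-order sufficiency, for each $q\in(0,1)$ there is $\bar\rho_q$ such that the method converges Q-linearly with quotient $q$ when $\rho_k\ge\bar\rho_q$. That theorem does not say how large $\bar\rho_q$ is, or whether another update would reach the same rate with a smaller penalty.

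For one fixed problem, Bertsekas \cite[Section 2.2]{Bertsekas} expressed the threshold and the rate of \eqref{alm} through the Hessian of the optimal value with respect to constraint perturbations. Lower bounds that hold for all algorithms are available for proximal and resolvent oracles of convex and monotone problems \cite{WS,PR}, but (FP) is nonconvex. In bilevel programming, Ji and Liang \cite{JL}, Ji \cite{Ji} and Chen, Ji and Zhang \cite{CJZ} proved lower bounds, with explicit dependence on the conditioning of the lower level, for methods that evaluate derivatives. These do not apply to a method that may minimize $L_\rho$ exactly, since one minimization can replace arbitrarily many derivative evaluations. We know of no earlier lower bound for bilevel programs in that model.

Our results concern the class $\cP$ of Definition \ref{class}, in which $1/\kappa$ is the strong convexity modulus of the lower level after normalization and $\gamma$ is the growth modulus of (SP). A $\rho$-method (Definition \ref{method}) learns about the problem only by minimizing augmented Lagrangians with penalty at most $\rho$, to which it may add a proximal term in $x$. Put
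\begin{equation}\label{tau}
\tau=\sqrt{\gamma\rho}\,/\kappa^3 .
\end{equation}
The contributions are the following, where $c>0$ is an absolute constant.
\begin{itemize}
\item The worst-case penalty threshold of \eqref{alm} has order $\kappa^6/\gamma$. For $\rho\le c\kappa^3/2$, no $\rho$-method converges on the whole class, however close to the solution it starts.
\item For $\rho\ge24\kappa^3$ and every $\rho$-method, randomized or not, there is a problem with $O(T^3)$ variables on which $T$ minimizations leave, with probability at least $9/10$, a relative error of at least $\frac12(1+9\tau/c)^{-2(T+1)}$. This is the main result. It shows that the order $\kappa^6/(\gamma q)$ of the penalty needed for a small dimension-free quotient $q$ cannot be reduced by any choice of multipliers.
\item For $\rho\ge24\kappa^3$, a deterministic $\rho$-method started close enough to the solution has relative error at most $3(1+\tau/1300)^{-2T}$ in every dimension. Hence the lower bound is sharp up to the constants.
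\end{itemize}
All problems in $\cP$ satisfy the assumptions of \cite{LXZ}, so the lower bounds apply to the more general setting of that paper.

Section \ref{s2} fixes the problem class and the methods. In Section \ref{s3} we use the lower level residual as a coordinate and construct programs with a prescribed objective in this coordinate. Section \ref{s4} contains the thresholds, the lower bound and the matching method, and Section \ref{s5} gives conclusions.

Our notation is as follows. The symbol $\|\cdot\|$ stands for the Euclidean norm and for the induced norms of matrices and multilinear maps. We write $D^j$ for the $j$th derivative with respect to all variables, $I$ for the identity matrix and $C_d$ for the Chebyshev polynomial of the first kind of degree $d$.

\section{Problem class and multiplier methods}\label{s2}
Throughout the paper, $\kappa\ge8$ and $0<\gamma\le1/2$. The size of a penalty is meaningful only after the scale of the data has been fixed, and we fix it by bounding derivatives.

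\begin{definition}\label{class}
The class $\cP$ consists of the problems (BP), in all dimensions, with the following properties on the whole space.
\begin{itemize}
\item[(a)] $f\in C^4$, $\nabla^2_{yy}f\succeq I/\kappa$, $\|D^2f\|\le1$, $\|D^3f\|\le1$ and $\|D^4f\|\le\kappa$.
\item[(b)] $F\in C^3$, $\|\nabla_yF\|\le1$, $\|D^2F\|\le1$ and $\|D^3F\|\le1$.
\item[(c)] There is $x^*$ such that $F(x,y(x))\ge F(x^*,y(x^*))+\frac\gamma2\|x-x^*\|^2$ for all $x$.
\end{itemize}
\end{definition}

The bounds on $D^4f$ and $D^3F$ are needed only for the size of the neighborhood in Theorem \ref{upper}, and any larger bounds would do. Let $y^*=y(x^*)$. By (a), the Jacobian uniqueness conditions hold for every $x$. By (c), $(x^*,y^*)$ is the unique global solution and satisfies the second-order sufficient conditions of \cite[Theorem 4.6]{LXZ}. Its multiplier in (FP) is
\[
\lambda^*=-\nabla^2_{yy}f(x^*,y^*)^{-1}\nabla_yF(x^*,y^*).
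\]

\begin{definition}\label{method}
Let $\rho>0$. A \emph{call} specifies $\bar x\in\R^n$, $\lambda\in\R^m$, $\rho'\in(0,\rho]$ and $\beta\ge0$. Its \emph{answer} is a global minimizer $(x,y)$ of
\begin{equation}\label{call}
L_{\rho'}(x,y;\lambda)+\frac\beta2\|x-\bar x\|^2,
\end{equation}
together with the values and gradients of $F$ and $f$ at $(x,y)$. A \emph{$\delta$-start} is a pair $(x^0,\lambda^0)$ with
\[
\|x^0-x^*\|\le\delta,\qquad \|\lambda^0-\lambda^*\|\le\kappa^3\delta .
\]
A \emph{$\rho$-method} receives $\kappa,\gamma,\delta$ and a $\delta$-start, makes calls, and outputs a point $\hat x\in\R^n$. Each call and the output are arbitrary Borel functions of the input, the earlier answers and a random seed.
\end{definition}

The definition covers \eqref{alm} with varying penalties, safeguarded multipliers, extrapolation and quasi-Newton updates of the multiplier. It also covers the proximal method of multipliers \cite{Rockafellar} when the proximal term acts on $x$ only. The weight $\kappa^3$ in a $\delta$-start is the order of the Lipschitz constant in Proposition \ref{smooth} below. When \eqref{call} has several minimizers, our upper bounds hold for every selection and our lower bounds for some selection.

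\section{The perturbed solution mapping of the lower level problem}\label{s3}
For $u\in\R^m$, let $y(x,u)$ be the unique solution of $\nabla_yf(x,y)=u$, and put $\varphi(x,u)=F(x,y(x,u))$. By strong convexity, $(x,u)\mapsto(x,y(x,u))$ is a $C^3$ diffeomorphism of $\R^n\times\R^m$. In these coordinates \eqref{call} becomes
\begin{equation}\label{call2}
\varphi(x,u)+\lambda^Tu+\frac{\rho'}2\|u\|^2+\frac\beta2\|x-\bar x\|^2 .
\end{equation}
The next estimate is the familiar $O(\kappa^3)$ smoothness bound for (SP) \cite{GW}, with $u$ as an additional parameter.

\begin{proposition}\label{smooth}
For a problem in $\cP$, we have $\lambda^*=-\nabla_u\varphi(x^*,0)$ and
\[
\|\nabla_u\varphi\|\le\kappa,\qquad \|\nabla^2\varphi\|\le M:=6\kappa^3 .
\]
Moreover, $\|D^3\varphi\|$ is bounded by a function of $\kappa$, and every call has a minimizer.
\end{proposition}
\begin{proof}
Write $A=\nabla_{yy}^2f$ and $z(x,u)=(x,y(x,u))$. Implicit differentiation gives
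\[
Dy=A^{-1}\big[-\nabla^2_{yx}f,\ I\big],\qquad D^2y=-A^{-1}D^2(\nabla_yf)[Dz,Dz].
\]
Hence $\nabla_u\varphi=A^{-1}\nabla_yF$, $\|Dz\|^2\le1+2\kappa^2\le3\kappa^2$ and $\|D^2y\|\le3\kappa^3$. The bound on $\nabla^2\varphi$ follows from $D^2\varphi=D^2F[Dz,Dz]+\nabla_yF^TD^2y$. One more differentiation produces only quantities that are bounded in Definition \ref{class}. Finally, $\varphi(x,u)\ge\varphi(x,0)-\kappa\|u\|$, so \eqref{call2} is coercive by (c).
\end{proof}

Let $\ell(x,u)=\varphi(x,u)+(\lambda^*)^Tu-\varphi(x^*,0)$. This function and its gradient vanish at $(x^*,0)$, and
\begin{equation}\label{ell}
\ell(x,0)\ge\frac\gamma2\|x-x^*\|^2,\quad \ell(x^*,u)\ge-\frac M2\|u\|^2,\quad
|\ell(x,u)-\ell(x,0)-\ell(x^*,u)|\le M\|x-x^*\|\|u\|.
\end{equation}

\begin{lemma}\label{local}
Let $\rho'=\rho\ge4M$ and $(\gamma+\beta)\rho\ge16M^2$. Then every minimizer of \eqref{call2} satisfies
\[
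(\gamma+\beta)\|x-x^*\|^2+\rho\|u\|^2\le16\big(\beta\|\bar x-x^*\|^2+\|\lambda-\lambda^*\|^2/\rho\big).
\]
\end{lemma}
\begin{proof}
Denote the left-hand side by $X^2$ and the bracket on the right by $Y^2$, with $X,Y\ge0$. The assumptions give $M\|x-x^*\|\|u\|\le X^2/8$ and $M\|u\|^2/2\le X^2/8$. We compare the minimizer with $(x^*,0)$ and use \eqref{ell}:
\[
0\ge\ell(x,u)+\frac\rho2\|u\|^2+\frac\beta2\|x-x^*\|^2+(\lambda-\lambda^*)^Tu-\beta(\bar x-x^*)^T(x-x^*)\ge\frac{X^2}4-XY .
\]
Thus $X\le4Y$.
\end{proof}

For the lower bounds we need programs whose function $\varphi$ is known exactly. We obtain them by prescribing the convex conjugate of the lower level objective. Let $m=2n+1$, write vectors of $\R^m$ as $v=(v_0,v_1,v_2)\in\R\times\R^n\times\R^n$, and put $Ex=(0,x,0)$ and $e_0=(1,0,0)$.

\begin{proposition}\label{realize}
Let $b\in\R^n$, and let $\Psi\in C^\infty(\R^m)$ satisfy $\|D^j\Psi\|\le1/300$ for $j=2,3,4$. Let $\Gamma$ be the convex conjugate of $\frac14\|v\|^2+\Psi(v)$, and set
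\begin{equation}\label{inst}
F(x,y)=y_0+\gamma\|x\|^2-b^Tx,\qquad f(x,y)=\kappa^{-3}\Gamma(\kappa y)-\tfrac12x^Ty_1 .
\end{equation}
Then (a) and (b) of Definition \ref{class} hold. With $v=\kappa^2(u+\frac12Ex)$, we have
\begin{equation}\label{phi}
y(x,u)=\kappa^{-1}\big(\tfrac12v+\nabla\Psi(v)\big),\qquad
\varphi(x,u)=\gamma\|x\|^2-b^Tx+\frac\kappa2u_0+\kappa^{-1}\frac{\partial\Psi}{\partial v_0}(v).
\end{equation}
\end{proposition}
\begin{proof}
The map $\nabla\Gamma$ is the inverse of $v\mapsto\frac12v+\nabla\Psi(v)$, whose Jacobian has its eigenvalues in $[1/4,3/4]$. Therefore $\frac43I\preceq\nabla^2\Gamma\preceq4I$, and differentiating the inverse gives
\[
\|D^3\Gamma\|\le4^3/300<1,\qquad\|D^4\Gamma\|\le4^4/300+3\cdot4^5/300^2<1 .
\]
These bounds imply (a), since $\|D^2f\|\le4/\kappa+1/2\le1$. Property (b) is clear. The equation $\nabla_yf=u$ is equivalent to $\nabla\Gamma(\kappa y)=v$, which gives \eqref{phi}.
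\end{proof}

Fix a smooth function $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. We shall use
\begin{equation}\label{prim}
\Psi(v)=\int_0^{v_0}\psi(t,v_1,v_2)\,dt,
\end{equation}
where $\psi$ is one of three functions. With $\chi$ standing for $\chi(\|v\|^2)$, they are
\begin{equation}\label{three}
\psi^{\rm I}=c\chi v_1^Tv_2,\qquad \psi^{\rm II}=-\frac c2\chi\|v_2\|^2,\qquad
\psi^{\rm III}=c\Big(\chi\,v_2^TNv_1+\frac{\chi^2}{2R}\|Nv_1\|^2\Big).
\end{equation}
Here $N$ is a symmetric matrix with $\|N\|\le1$, and $R\ge1$. These functions vanish for $\|v\|\ge2$, and their derivatives of orders $0$ to $4$ are bounded by $c$ times a constant independent of $n$, $N$ and $R$. We can therefore fix an absolute constant $c\in(0,1/2)$ such that $12c\max|\chi'|<1$ and such that, in all three cases, $\|D^j\Psi\|\le1/600$ for $j=2,3,4$.

\section{Lower bounds and optimal convergence rates}\label{s4}
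Section \ref{s41} locates the two penalty thresholds. Section \ref{s42} proves the lower bound on the rate of all $\rho$-methods, and Section \ref{s43} shows that it is attained.

\subsection{The penalty thresholds}\label{s41}
We begin with the classical method. Part (ii) below evaluates the mechanism of \cite[Section 2.2]{Bertsekas} on a worst-case bilevel program. It also treats stationary points of the subproblems, which are admitted in \cite{FS,LXZ}.

\begin{theorem}[Threshold of the Classical Method]\label{classical}\leavevmode
\begin{itemize}
\item[(i)] Let $\rho_k=\rho\ge576\kappa^6/\gamma$ and $q=432\kappa^6/(\gamma\rho)$. For every problem in $\cP$ and every $\lambda^0$, the iterates of \eqref{alm} satisfy
\[
\|\lambda^{k+1}-\lambda^*\|\le q\|\lambda^k-\lambda^*\|,\qquad \|x^{k+1}-x^*\|\le q\kappa^{-3}\|\lambda^k-\lambda^*\| .
\]
\item[(ii)] There are a problem in $\cP$ with $n=1$ and $m=3$, a neighborhood $\Omega$ of $(x^*,y^*)$ and a hyperplane $\mathcal H\subset\R^3$ with the following properties for all $0<\rho_k<c^2\kappa^6/(8\gamma)$. No subproblem in \eqref{alm} has a local minimizer in $\Omega$. If stationary points in $\Omega$ are used at every step instead, and $\lambda^0\notin\mathcal H$, then $\lambda^k$ does not converge to $\lambda^*$.
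\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $(x,u)$ minimize \eqref{call2} with $\beta=0$ and $\lambda=\lambda^k$. Since $\gamma\rho\ge16M^2$, Lemma \ref{local} gives $\|u\|\le4\|\lambda^k-\lambda^*\|/\rho$. Minimality in $x$ gives $\ell(x,u)\le\ell(x^*,u)$, so $\|x-x^*\|\le2M\|u\|/\gamma$ by \eqref{ell}. Stationarity in $u$ gives $\lambda^{k+1}-\lambda^*=-\nabla_u\ell(x,u)$, and hence
\[
\|\lambda^{k+1}-\lambda^*\|\le M(\|x-x^*\|+\|u\|)\le3M^2\|u\|/\gamma .
\]
Both estimates follow on inserting $M=6\kappa^3$.

(ii) Take \eqref{inst} with $n=1$, $b=0$ and $\psi=\psi^{\rm I}$. Then $\varphi(x,0)=\gamma x^2$, so the problem belongs to $\cP$ with $x^*=0$. Let $\Omega$ be the set of points with $\|v\|<1$, and put $\mu=c\kappa^3$ and $\Lambda=\mu^2/(8\gamma)$. On $\Omega$,
\[
\ell(x,u)=\gamma x^2+\mu(u_1+x/2)u_2 .
\]
In the direction $u=(0,0,1)$, $x=-\mu/(4\gamma)$, the second derivative of the subproblem is $\rho_k-\Lambda<0$. This excludes local minimizers in $\Omega$.

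At a stationary point in $\Omega$ we have $x=-\mu u_2/(4\gamma)$, and therefore
\[
\lambda^{k+1}-\lambda^*=Vu,\qquad \lambda^k-\lambda^*=(V-\rho_kI)u,\qquad
V=\begin{bmatrix}0&0&0\\0&0&-\mu\\0&-\mu&\Lambda\end{bmatrix}.
\]
The largest eigenvalue of $V$ is at least $\Lambda>\rho_k$. For a corresponding eigenvector $z$, the sequence $|z^T(\lambda^k-\lambda^*)|$ is thus nondecreasing. We take $\mathcal H=\{\lambda:z^T(\lambda-\lambda^*)=0\}$.
\end{proof}

When the penalty is below a small multiple of $\kappa^3$, the answers may carry no information about the solution.

\begin{theorem}[Threshold of All Methods]\label{none}
Let $\rho\le c\kappa^3/2$. For all sufficiently small $\delta>0$ and every $\rho$-method, with any number of calls, there are a problem in $\cP$ with $n=1$, $m=3$ and a $\delta$-start such that $|\hat x-x^*|\ge\delta$ with probability at least $1/2$.
\end{theorem}
\begin{proof}
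Let $\Psi$ be given by \eqref{prim} with $\psi=\psi^{\rm II}$. Apply Proposition \ref{realize} with $n=1$ and $b=0$ to
\[
\Psi_\pm(v)=\Psi(v)\pm\frac{4\gamma\delta}{\kappa}\,v_0v_1\chi(16\|v\|^2).
\]
Then $\varphi_\pm(x,0)=\gamma x^2\pm2\gamma\delta x\chi(4\kappa^4x^2)$. For small $\delta$ this function is $\gamma$-strongly convex with minimizer $x^*_\pm=\mp\delta$, and $\lambda^*_\pm=(-\kappa/2,\mp4\gamma\delta,0)$. So both problems belong to $\cP$, and $(0,-\frac\kappa2e_0)$ is a $\delta$-start for both.

Where $\|v\|<1$, the second derivative of \eqref{call2} in $u_2$ is $\rho'-c\kappa^3+O(\delta)$, which is negative for small $\delta$. All minimizers therefore satisfy $\|v\|\ge1$. Since $\Psi_+=\Psi_-$ for $\|v\|\ge1/2$, every call has the same set of answers in both problems. With a common selection, $\hat x$ has the same distribution in both. The events $|\hat x-\delta|<\delta$ and $|\hat x+\delta|<\delta$ are disjoint, so one of them has probability at most $1/2$.
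\end{proof}

\subsection{A lower bound on the convergence rate}\label{s42}
An exact minimization solves linear systems, so one call could in principle invert the Hessian of (SP). The function $\psi^{\rm III}$ prevents this. Its second term creates the Hessian of (SP), while its first term, after elimination of $v_2$, contributes the same matrix $N^2$ with a larger coefficient and the opposite sign. We shall see that a call then applies a rational function of $N^2$ whose pole lies to the right of the spectrum, whereas the solution requires a pole to its left.

We need the following fact, which underlies Nemirovsky's lower bound for linear equations \cite{Nem}.

\begin{lemma}\label{cheb}
Let $d\ge1$, $\sigma>0$ and $t_i=\frac14(1-\cos\frac{i\pi}d)\in[0,\frac12]$ for $i=0,\dots,d$. There are weights $m_i>0$ with sum $1$ such that every real polynomial $Z$ of degree at most $d$ satisfies
\[
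\Big(\sum_im_iZ(t_i)^2\Big)^{1/2}\ge(1+3\sqrt\sigma)^{-2d}\,|Z(-\sigma)| .
\]
\end{lemma}
\begin{proof}
Let $l_i$ be the Lagrange polynomials of the nodes. The sign of $l_i(-\sigma)$ is $(-1)^i=C_d(1-4t_i)$, so $\sum_i|l_i(-\sigma)|=C_d(1+4\sigma)$. With $m_i=|l_i(-\sigma)|/C_d(1+4\sigma)$, interpolation gives $|Z(-\sigma)|\le C_d(1+4\sigma)\sum_im_i|Z(t_i)|$. Now use the Cauchy--Schwarz inequality and
$C_d(1+4\sigma)\le(1+4\sigma+\sqrt{8\sigma+16\sigma^2})^d\le(1+3\sqrt\sigma)^{2d}$.
\end{proof}

We now define the hard problem. Given an integer $T\ge1$, $\rho\ge24\kappa^3$ and $0<\delta\le\gamma/(4\kappa^5)$, put
\[
d=T+1,\qquad R=\frac{1+\rho/\kappa^3}{c},\qquad \sigma=\frac{8\gamma R}{c\kappa^3}\le\frac{9\tau^2}{c^2},\qquad n_0=20(d+1)(3T+1).
\]
Let $\R^n$ be the orthogonal sum of subspaces $V_0,\dots,V_d,V_*$ of dimension $n_0$. Let $N=\sqrt{t_i}\,I$ on $V_i$ and $N=I$ on $V_*$. Choose unit vectors $w_i\in V_i$ and set
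\begin{equation}\label{xb}
x^*=\delta\sum_{i=0}^d\sqrt{m_i}\,w_i,\qquad b=2\gamma(I+N^2/\sigma)x^* .
\end{equation}
The \emph{base problem} is \eqref{inst} with this $b$ and with $\psi=\psi^{\rm III}$.

\begin{lemma}\label{member}
The base problem belongs to $\cP$, its solution is $x^*$, and $(0,-\frac\kappa2e_0)$ is a $\delta$-start.
\end{lemma}
\begin{proof}
By \eqref{phi}, $\varphi(x,0)=\gamma\|x\|^2-b^Tx+h(x)$ with $h(x)=\frac\gamma\sigma\chi(\kappa^4\|x\|^2/4)^2\|Nx\|^2\ge0$. On the ball $\|x\|\le2\kappa^{-2}$, which contains $x^*$ in its interior, $h$ is a convex quadratic form. By \eqref{xb} the point $x^*$ is stationary, so
\[
\varphi(x,0)-\varphi(x^*,0)=\gamma\|x-x^*\|^2+\big[h(x)-h(x^*)-\nabla h(x^*)^T(x-x^*)\big].
\]
The bracket is nonnegative on the ball. Outside the ball it is at least $-\kappa^3\delta\|x\|$, because $\nabla h(x^*)^Tx^*=2h(x^*)$ and $\|\nabla h(x^*)\|\le2\gamma\delta/\sigma\le\kappa^3\delta$. There we also have $\frac\gamma2\|x-x^*\|^2\ge\frac\gamma8\|x\|^2\ge\kappa^3\delta\|x\|$. This proves (c).

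Finally, $\|x^*\|=\delta$. With $v^*=\frac12\kappa^2Ex^*$ we get $\|\lambda^*+\frac\kappa2e_0\|=\kappa\|\nabla\psi(v^*)\|\le2c\kappa\|v^*\|\le\kappa^3\delta$.
\end{proof}

The next lemma describes the answers to all calls, including calls that are nonconvex or far from the solution. The subspace $V_*$ is used to obtain a semidefiniteness condition like the one for trust region subproblems \cite{MS}.

\begin{lemma}\label{structure}
Consider a call to the base problem and a local minimizer $(x,y)$ of \eqref{call}, with coordinates $u$ and $v$. Put $\chi=\chi(\|v\|^2)$. There are scalars $\alpha,\omega$ and vectors $h_1\in\spn\{b,\bar x,\lambda_1\}$, $h_2\in\spn\{\lambda_2\}$ such that
\begin{equation}\label{system}
S(N)\begin{bmatrix}v_1\\v_2\end{bmatrix}=\begin{bmatrix}h_1\\h_2\end{bmatrix},\qquad
S(\nu)=\begin{bmatrix}\alpha+c\chi^2\nu^2/R&c\chi\nu\\c\chi\nu&\omega\end{bmatrix},
\end{equation}
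and
\begin{equation}\label{det}
\det S(\nu)=\alpha\omega(1-\theta\nu^2)\quad\text{with}\quad\alpha\omega>0,\quad\theta\in[0,1].
\end{equation}
Moreover, $x,y_1,u_1\in\spn\{b,\bar x,\lambda_1,v_1,Nv_2,N^2v_1\}$ and $y_2,u_2\in\spn\{v_2,Nv_1\}$.
\end{lemma}
\begin{proof}
Put $s=\kappa^2x/2$, $r=\rho'/\kappa^3$ and $a=4(2\gamma+\beta)/\kappa^3$. Then $u=\kappa^{-2}(v-Es)$. Up to a constant, $\kappa$ times \eqref{call2} equals
\begin{equation}\label{scaled}
\psi(v)+\frac r2\|v-Es\|^2+\frac a2\|s\|^2-\tilde h^Ts-\tilde h_0v_0-\tilde h_1^Tv_1-h_2^Tv_2,
\end{equation}
where $\tilde h,\tilde h_1\in\spn\{b,\bar x,\lambda_1\}$ and $h_2=-\lambda_2/\kappa$. We have
\begin{equation}\label{grad}
\nabla_{v_1}\psi=\eta v_1+c\chi Nv_2+\frac{c\chi^2}RN^2v_1,\qquad\nabla_{v_2}\psi=\eta v_2+c\chi Nv_1,
\end{equation}
where $\eta=2c\chi'(\|v\|^2)\big(v_2^TNv_1+\chi\|Nv_1\|^2/R\big)$ satisfies $|\eta|\le12c\max|\chi'|<1$. Stationarity in $s$ gives $s=(\tilde h+rv_1)/(a+r)$. Stationarity in $v_1$ and $v_2$ then gives \eqref{system} with
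\[
\alpha=\eta+\frac{ar}{a+r},\qquad\omega=\eta+r,\qquad h_1=\tilde h_1+\frac r{a+r}\tilde h .
\]
The assertions on spans follow from the formula for $s$ and from \eqref{phi}, \eqref{prim} and \eqref{grad}.

It remains to prove \eqref{det}. Direct calculation gives
\[
\det S(\nu)=\alpha\omega-\vartheta\nu^2,\qquad\vartheta=\frac{c\chi^2}R(cR-\omega).
\]
If $\chi=0$, then $\chi'(\|v\|^2)=0$ because the cutoff is nonnegative. In this case $\eta=0$, $\alpha\omega>0$ and $\vartheta=0$, so \eqref{det} holds with $\theta=0$.

Let $\chi>0$. Then $\vartheta>0$, because $\omega<1+\rho/\kappa^3=cR$. Choose a unit vector $e\in V_*$ orthogonal to $v_1$ and $v_2$. For $p\in\R^2$, add $p_1e$ to $v_1$, $p_2e$ to $v_2$ and $\frac r{a+r}p_1e$ to $s$. The quantities $\|v\|^2$, $v_2^TNv_1$ and $\|Nv_1\|^2$ change by exactly $\|p\|^2$, $p_1p_2$ and $p_1^2$. By stationarity, \eqref{scaled} changes by $\frac12p^TS(1)p+O(\|p\|^4)$. Local minimality forces $S(1)\succeq0$. Hence $\alpha\omega\ge\vartheta>0$, and \eqref{det} holds with $\theta=\vartheta/(\alpha\omega)$.
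\end{proof}

We hide the base problem by random rotations. The replacement of adaptive queries by Gaussian vectors in Step 1 below is in the spirit of the reduction to block Krylov methods in \cite{Chewi}.

\begin{theorem}[Lower Bound for All Methods]\label{lower}
Let $\rho\ge24\kappa^3$, $T\ge1$ and $0<\delta\le\gamma/(4\kappa^5)$. For every $\rho$-method that makes at most $T$ calls, there are a problem in $\cP$ with $n+m=O(T^3)$ and a $\delta$-start such that, with probability at least $9/10$,
\[
\|\hat x-x^*\|\ge\frac\delta2\Big(1+\frac{9\tau}c\Big)^{-2(T+1)} .
\]
\end{theorem}
\begin{proof}
We may assume that there are exactly $T$ calls. We say that $x,y_1,u_1,v_1,\bar x,\lambda_1,b,\hat x$ are vectors of the \emph{first kind}, and that $y_2,u_2,v_2,\lambda_2$ are of the \emph{second kind}. Let $U_1,U_2$ be independent Haar distributed orthogonal $n\times n$ matrices. Rotate the base problem by applying $U_j$ to the variables of kind $j$. The rotated problem belongs to $\cP$ and has the $\delta$-start of Lemma \ref{member}. Fix a Borel selection of minimizers for the base problem, for example the lexicographically smallest one. A call is answered by pulling it back to the base problem, applying the selection and rotating the result.

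In the base problem $\nabla F=(2\gamma x-b,e_0)$ and $\nabla f=(-y_1/2,u)$. An answer is therefore determined by the rotated vectors $b,x,y_1,u_1,y_2,u_2$ and by scalars that depend only on the pulled-back call.

\emph{Step 1: sampling the rotations.} We reveal each $U_j$ on a growing subspace $W_j$, starting from $W_1=\spn\{b\}$ and $W_2=\{0\}$. By invariance of the Haar measure, conditionally on the seed and on everything revealed so far, the restrictions $U_j:W_j^\perp\to(U_jW_j)^\perp$ are independent and uniformly distributed isometries.

Suppose that the method names a vector $z$ of kind $j$. The component of $U_j^Tz$ in $W_j$ is already determined. The component in $W_j^\perp$ has a determined length and a uniformly distributed direction. We generate this direction by projecting a new standard Gaussian vector onto $W_j^\perp$, and we add $U_j^Tz$ to $W_j$. Once the three vectors $\bar x,\lambda_1,\lambda_2$ of a call have been pulled back, the answer in the base problem is determined. We add its vectors to $W_1$ and $W_2$ and reveal the rotations on them. The output is pulled back in the same way as a vector of a call. Both dimensions stay at most $8T+2<n$.

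This construction uses independent standard Gaussian vectors $g_1,\dots,g_{3T+1}$. From now on all vectors are understood as pulled back. Each vector named by the method is a linear combination of one $g_l$ and of earlier vectors of its own kind.

\emph{Step 2: removing the Gaussian vectors.} Let $\hat w_i$ be the projection of $w_i$ onto $V_i\cap\{g_1,\dots,g_{3T+1}\}^\perp$. The expectation of $1-\|\hat w_i\|^2$ is $(3T+1)/n_0$. By Markov's inequality and a union bound, with probability at least $9/10$ we have $\|\hat w_i\|^2\ge1/2$ for all $i=0,\dots,d$. We argue on this event and define $z[i]=z^T\hat w_i/\|\hat w_i\|^2$ for $z\in\R^n$. Then
\begin{equation}\label{coord}
g_l[i]=0,\qquad(Nz)[i]=\sqrt{t_i}\,z[i],\qquad x^*[i]=\delta\sqrt{m_i},\qquad\|z\|^2\ge\frac12\sum_iz[i]^2 .
\end{equation}

\emph{Step 3: one degree per call.} Let $\theta_j\in[0,1]$ be the number in \eqref{det} for the $j$th call, and let $Q_k(t)=\prod_{j=1}^k(1-\theta_jt)$. Since $0\le t_i\le1/2$,
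\begin{equation}\label{Q}
0<Q_k(t_i)\le1\le Q_k(-\sigma).
\end{equation}
We say that a vector $z$ has \emph{order} $k$ if there is a polynomial $P$ such that, for all $i$,
\[
\begin{aligned}
z[i]&=b[i]\,P(t_i)/Q_k(t_i),&&\deg P\le k&&\text{(first kind)},\\
z[i]&=b[i]\sqrt{t_i}\,P(t_i)/Q_k(t_i),&&\deg P\le k-1&&\text{(second kind)},
\end{aligned}
\]
where $\deg P\le-1$ means $P=0$. The vectors of one kind and of order $k$ form a linear space. It contains every $g_l$ and is contained in the corresponding space of order $k+1$. The vector $b$ has order $0$.

We claim that all vectors of the first $k$ calls and answers have order $k$. Assume this for some $k<T$. By Step 1, the vectors of the next call have order $k$. So do $h_1$ and $h_2$ in \eqref{system}, say with polynomials $P_1$ and $P_2$. By \eqref{coord}, \eqref{det} and Cramer's rule, at $t=t_i$,
\[
v_1[i]=b[i]\,\frac{\omega P_1-c\chi tP_2}{\alpha\omega\,Q_{k+1}},\qquad
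v_2[i]=b[i]\sqrt t\ \frac{(\alpha+c\chi^2t/R)P_2-c\chi P_1}{\alpha\omega\,Q_{k+1}} .
\]
Both numerators have degree at most $k$. Hence $v_1,Nv_2,N^2v_1$ have order $k+1$ as vectors of the first kind, and $v_2,Nv_1$ have order $k+1$ as vectors of the second kind. The last assertion of Lemma \ref{structure} completes the induction.

\emph{Step 4: the error.} By Steps 1 and 3, $\hat x$ has order $T$, say with polynomial $P$. By \eqref{xb},
\[
(x^*-\hat x)[i]=\delta\sqrt{m_i}\,\frac{Z(t_i)}{Q_T(t_i)},\qquad Z(t)=Q_T(t)-2\gamma(1+t/\sigma)P(t).
\]
Here $\deg Z\le d$ and $Z(-\sigma)=Q_T(-\sigma)$. Combining \eqref{coord}, \eqref{Q} and Lemma \ref{cheb}, we obtain
\[
\|\hat x-x^*\|\ge\frac\delta{\sqrt2}\Big(\sum_im_iZ(t_i)^2\Big)^{1/2}\ge\frac\delta2(1+3\sqrt\sigma)^{-2(T+1)},
\]
and $3\sqrt\sigma\le9\tau/c$. This holds with probability at least $9/10$ over the rotations and the seed. Thus it holds with at least that probability over the seed for some fixed pair of rotations.
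\end{proof}

\begin{remark}
Theorem \ref{lower} remains true if the method may also spend calls on (SP), by naming $x$ and receiving $y(x)$, the gradient $\nabla_x\varphi(x,0)$ and the adjoint vector $\nabla_u\varphi(x,0)$. By \eqref{phi} and \eqref{grad}, the new vectors of the first kind lie in $\spn\{b,x,N^2x\}$ and those of the second kind in $\spn\{Nx\}$. Step 3 applies to such a call with $\theta_{k+1}=0$.
\end{remark}

\subsection{The convergence rate of an accelerated method}\label{s43}
Theorem \ref{classical}(i) applies when $\tau\ge24$. Until Theorem \ref{upper} we assume that $\rho\ge24\kappa^3=4M$ and $\tau\le24$. All calls use
\[
\rho'=\rho,\qquad\beta=16M^2/\rho,\qquad\text{so that}\quad\gamma/\beta=\tau^2/576\le1 .
\]
We identify a call with the point $p=(\sqrt\beta\,\bar x,\lambda/\sqrt\rho)$ and put $p^*=(\sqrt\beta\,x^*,\lambda^*/\sqrt\rho)$. From the answer we form the residual
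\[
\mathcal R(p)=\big(\sqrt\beta(\bar x-x),\ \sqrt\rho\,\nabla_yf(x,y)\big).
\]
Its linearization is indefinite, but only its positive eigenvalues can be small. In the rest of this section, the constants in $O(\cdot)$ depend only on $\kappa$, $\gamma$ and $\rho$.

\begin{lemma}\label{spectrum}
For every problem in $\cP$, we have $\mathcal R(p)=K(p-p^*)+O(\|p-p^*\|^2)$, where $K$ is symmetric and its eigenvalues lie in $[-2,-\frac25]\cup[s_0,1]$ with $s_0=\tau^2/1440$.
\end{lemma}
\begin{proof}
Use the variable $\zeta=(\sqrt\beta(x-x^*),\sqrt\rho\,u)$, and put $\Sigma={\rm Diag}(I,-I)$ and $\Pi={\rm Diag}(I,0)$. Up to a constant, \eqref{call2} equals $\ell+\frac12\|\zeta-\Sigma(p-p^*)\|^2$. The Hessian of $\ell$ with respect to $\zeta$ at $0$ is
\[
H=\begin{bmatrix}H_{11}&H_{21}^T\\H_{21}&H_{22}\end{bmatrix},\qquad
H_{11}\succeq\frac\gamma\beta I,\qquad\|H_{21}\|\le\frac M{\sqrt{\beta\rho}}=\frac14,\qquad\|H_{22}\|\le\frac M\rho\le\frac14 .
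\]
In particular $I+H\succeq\frac12I$. By Lemma \ref{local}, every minimizer satisfies $\|\zeta\|\le4\|p-p^*\|$. Stationarity and the bound on $D^3\varphi$ then give
$\zeta=(I+H)^{-1}\Sigma(p-p^*)+O(\|p-p^*\|^2)$.
Since $\mathcal R(p)=\Pi(p-p^*)-\Sigma\zeta$, the expansion holds with $K=\Sigma\big(\Pi-(I+H)^{-1}\big)\Sigma$. This matrix is symmetric, and its eigenvalues lie in $[-2,1]$.

Let $s$ be an eigenvalue with $|s|\le2/5$. Then $z=(\Pi-sI)(I+H)z$ for some $z=(z_1,z_2)\ne0$, that is,
\[
H_{11}z_1+H_{21}^Tz_2=\frac s{1-s}z_1,\qquad z_2=-s\big(H_{21}z_1+(I+H_{22})z_2\big).
\]
The second equation gives $\|z_2\|\le|s|\|z_1\|/2$, so $z_1\neq0$. Multiplying the first by $z_1^T$, we get
\[
\frac s{1-s}+\frac{|s|}8\ge\frac\gamma\beta .
\]
The left-hand side is nonpositive for $s\in[-\frac25,0]$ and at most $2s$ for $s\in(0,\frac25]$. Hence $s\ge\gamma/(2\beta)\ge s_0$. Since $s_0\le2/5$, the lemma follows.
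\end{proof}

The polynomial $s+5s^2$ maps $[-2,-\frac25]\cup[s_0,1]$ into $[s_0,18]$, where Chebyshev step sizes can be used. Polynomial iterations for spectra on two intervals are classical for indefinite linear systems \cite{BR}. Let $J=\lceil5/\sqrt{s_0}\rceil$, and let $\xi_1,\dots,\xi_J$ be the zeros of $C_J$ transferred affinely from $[-1,1]$ to $[s_0,18]$. One \emph{cycle} of the accelerated method consists of the steps
\begin{equation}\label{acc}
p\leftarrow p-\xi_j^{-1}\,\mathcal R\big(p+5\mathcal R(p)\big),\qquad j=1,\dots,J,
\end{equation}
and takes $2J$ calls. The method starts from $p=(\sqrt\beta\,x^0,\lambda^0/\sqrt\rho)$ and outputs the point $\bar x$ reached after the last complete cycle.

\begin{theorem}[Matching Upper Bound]\label{upper}
Let $\rho\ge24\kappa^3$. Use \eqref{alm} with $\rho_k=\rho$ if $\tau\ge24$, and \eqref{acc} otherwise. There is $\delta_0=\delta_0(\kappa,\gamma,\rho)>0$ such that, for every problem in $\cP$, every $\delta$-start with $\delta\le\delta_0$ and every $T\ge1$, the output after $T$ calls satisfies
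\[
\|\hat x-x^*\|\le3\delta\Big(1+\frac\tau{1300}\Big)^{-2T}.
\]
\end{theorem}
\begin{proof}
If $\tau\ge24$, Theorem \ref{classical}(i) gives $\|x^T-x^*\|\le(432/\tau^2)^T\delta$, and $432/\tau^2\le(1+\tau/1300)^{-2}$.

Let $\tau<24$. By Lemma \ref{spectrum}, for $\|p-p^*\|\le1$ one cycle maps $p-p^*$ to
\[
\prod_{j=1}^J\big(I-\xi_j^{-1}(K+5K^2)\big)(p-p^*)+O(\|p-p^*\|^2).
\]
The norm of the product is at most
\[
1\Big/C_J\Big(\frac{18+s_0}{18-s_0}\Big)\le2\exp\big(-2J\sqrt{s_0/18}\big)\le\frac14 .
\]
Hence each cycle halves $\|p-p^*\|$ on a ball whose radius depends only on $\kappa$, $\gamma$ and $\rho$. Since $\beta\rho=576\kappa^6$, a $\delta$-start has $\|p-p^*\|\le\frac32\sqrt\beta\,\delta$. Also $2J\le428/\tau$. For small $\delta_0$ we conclude that
\[
\|\hat x-x^*\|\le\tfrac32\delta\,2^{-\lfloor T/(2J)\rfloor}\le3\delta\,2^{-T\tau/428}\le3\delta(1+\tau/1300)^{-2T}.\qedhere
\]
\end{proof}

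\begin{corollary}\label{count}
Let $\rho\ge24\kappa^3$, $0<\varepsilon\le1/4$ and $0<\delta\le\min\{\delta_0,\gamma/(4\kappa^5)\}$. Consider the least $T\ge1$ for which some $\rho$-method with $T$ calls achieves $\|\hat x-x^*\|\le\varepsilon\delta$ with probability at least $2/3$, for every problem in $\cP$, every $\delta$-start and every selection of minimizers. Up to absolute constant factors, this number equals
\[
\left\lceil\frac{\log(1/\varepsilon)}{\log\big(1+\sqrt{\gamma\rho}/\kappa^3\big)}\right\rceil .
\]
\end{corollary}
\begin{proof}
Combine Theorems \ref{lower} and \ref{upper}, using $T+1\le2T$ and the fact that $\log(1+a\tau)/\log(1+\tau)$ lies between $1$ and $a$ for every $a>0$.
\end{proof}

We can now answer the question about $\bar\rho_q$ from the introduction. Let $q\le1/4$ and $\rho\ge24\kappa^3$. Suppose that a $\rho$-method guarantees the error $Cq^T\delta$ on $\cP$ for all $T$, with some fixed $\delta\le\gamma/(4\kappa^5)$ and a constant $C$ independent of $T$ and of the dimension. Letting $T\to\infty$ in Theorem \ref{lower} gives $1+9\tau/c\ge q^{-1/2}$, and hence
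\[
\rho\ge\frac{c^2}{324}\cdot\frac{\kappa^6}{\gamma q}.
\]
By Theorem \ref{classical}(i), the classical method achieves the quotient $q$ with $\rho=432\kappa^6/(\gamma q)$.

\begin{remark}
The upper bounds have local versions for constrained lower level problems with $C^4$ data and no upper level constraints. Under the Jacobian uniqueness conditions, the KKT residual $\Phi(x,z)$ of \cite{LXZ}, where $z$ collects $y$ and the lower level multipliers, is $C^3$ near the solution. Its Jacobian $\mathcal J_z\Phi$ is nonsingular there \cite[Proposition 3.4]{LXZ}. Suppose that $\|(\mathcal J_z\Phi)^{-1}\|\le\kappa$, $\|D\Phi\|\le1$, $\|D^2\Phi\|\le1$ and (b), (c) of Definition \ref{class} hold near the solution. Replace $(y,\nabla_yf)$ by $(z,\Phi)$, and minimize over a product of small closed balls in the coordinates $(x,u)$. The proofs of \eqref{ell} and Lemma \ref{local} are unchanged, and the lemma places the minimizers in the interior for calls near the solution. Thus Theorem \ref{upper} holds with $\delta_0$ depending on the problem.
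\end{remark}

\section{Conclusions}\label{s5}
For the class $\cP$ we have determined, up to absolute constants, the best dimension-free local rate that exact minimizations of the augmented Lagrangian of (FP) can deliver with a given penalty. Convergence becomes possible at penalties of order $\kappa^3$. Between the orders $\kappa^3$ and $\kappa^6/\gamma$ the classical method can fail, and halving the error takes on the order of $\kappa^3/\sqrt{\gamma\rho}$ minimizations with the best method. Beyond that range, the quotient of order $\kappa^6/(\gamma\rho)$ of the classical method is optimal. The lower bound uses a dimension that grows with the number of calls, so it does not exclude superlinear convergence in a fixed dimension. It also does not cover proximal terms in the lower level variable, matrix-valued penalties or methods that form full Hessians.

\end{document}
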